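# The maximal expressivity of variational quantum algorithms under depolarizing gate noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expressivity of $N$-qubit variational quantum algorithms (VQAs) that may use any number of gates, when each two-qubit gate depolarizes its own two qubits with probability $p$. Let $E$ be the logarithm of the covering number, at constant precision, of all such circuits without resets. We prove that $\ln E=O(\min\{\sqrt{N\ln(N/p)},\,p^{-1}\ln(N/p)\})$. If idle qubits are noiseless, this bound on $\ln E$ is nearly attained. It is tight up to a constant factor for $2^{-N}\le p\le N^{-3}$, already on a chain. With all-to-all gates, it is tight up to polylogarithmic factors for every larger $p$ below a constant. We deduce generalization bounds for quantum neural networks that do not depend on the gate count. We also show that, for $2^{-N}\le p\le N^{-3}$ and noiseless idle qubits, the largest register on which every pure state can be approximately prepared has $\Theta(\sqrt{N\ln(1/p)})$ qubits. The ansatz that achieves this uses neither error correction nor resets.

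---

*Introduction.*—The performance of a variational quantum algorithm depends on how many different hypotheses its ansatz can express. Du, Tu, Yuan and Tao [1] proposed to measure this by the covering number. They bounded it in terms of the number of trainable gates and applied the bound to quantum neural networks (QNNs) and variational quantum eigen-solvers (VQEs). Later work extended the bound to trainable channels [2] and gave nearly matching lower bounds for noiseless circuits [3].

The effect of noise is less well understood. Ref. [1] depolarizes the whole register after every gate, so that a circuit with $N_g$ gates has its signal multiplied by $(1-p)^{N_g}$. Another standard model depolarizes each qubit in every time step. Entropy accumulation then limits the useful depth to $O(p^{-1}\ln N)$ [4–6]. Noise also suppresses the quantum Fisher information [7] and makes random circuits effectively shallow [8]. Rademacher and PAC-Bayesian bounds for noisy models appear in Refs. [9,10].

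These results do not determine what the errors of the *gates* cost. If a gate disturbs only the qubits it touches, information can wait on some qubits while many gates act on others. The depth argument then fails, and gate counting gives no bound as $N_g$ grows. We therefore ask: *how expressive can $N$ qubits be if gates are unlimited but each one is noisy?*

We answer this question for local depolarizing noise. The logarithm of the covering number acts as an effective number of parameters. It is of order $4^N$ without noise, and at most about $N/p$ with noise in every time step. Under gate noise alone it is $\exp(\Theta(\sqrt{N\ln(1/p)}))$ for $2^{-N}\le p\le N^{-3}$. At a fixed small $p$ it is polynomial in $N$, with an exponent equal to $1/p$ up to factors polylogarithmic in $1/p$. So inverse-polynomial gate noise already makes the expressivity subexponential. Yet circuits in which exponentially many faults occur can still be accurate.

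The closest precedent for the lower bounds is bucket-brigade quantum memory [11], whose noise resilience was established in Ref. [12]. That architecture uses exponentially many qubits in the address length. Our weak-noise construction uses fewer than quadratically many, and our upper bound shows that its width is optimal up to a constant.

*Expressivity of noisy VQA.*—For a set $A$ of qubits, let $\mathcal E_A(\rho)=\mathrm{Tr}_A(\rho)\otimes \mathbb I_A/2^{|A|}$. A *noisy gate* on a pair $P$ is the channel

$$
\mathcal G=\big[(1-p)\,\mathrm{id}+p\,\mathcal E_P\big]\circ\mathcal U ,\tag{1}
$$

where $\mathcal U$ is a channel on $P$. Single-qubit gates are merged into two-qubit gates.

Let $\mathcal C(N,p,r)$ be the set of channels obtained by composing finitely many noisy gates on $N$ qubits, where at most $r$ of the maps $\mathcal U$ are non-unital. An ansatz of unitary gates has $r=0$, and each mid-circuit reset adds one to $r$. For a fixed observable with $\|O\|\le1$, the hypothesis space is

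$$
\widetilde{\mathcal H}=\big\{\rho\mapsto \mathrm{Tr}(O\,\Phi(\rho))\ \big|\ \Phi\in\mathcal C(N,p,r)\big\},\tag{2}
$$

with the supremum norm over input states. It contains the hypothesis space of every such ansatz, whatever its layout, size or parameterization.

**Definition 1** (Covering number). $\mathcal N(\mathcal S,\epsilon,\|\cdot\|)$ is the least number of balls of radius $\epsilon$ whose union contains $\mathcal S$.

Throughout, $c,C,p_0,N_0$ are positive absolute constants, and $c,C$ may change between occurrences. The following theorem is proved in Appendix A.

**Theorem 1.** *Let $N\ge2$, $r\ge0$ and $0<p,\epsilon\le1/2$. Put*

$$
L=\ln\frac{N+r}{p\,\epsilon},\qquad \Lambda=\min\Big\{\sqrt{NL},\ \frac Lp\Big\}.\tag{3}
$$

*Then*

$$
\ln\mathcal N(\widetilde{\mathcal H},\epsilon,\|\cdot\|_\infty)\le\ln\mathcal N(\mathcal C(N,p,r),\epsilon,\|\cdot\|_\diamond)\le e^{C\Lambda}.\tag{4}
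$$

The number of gates does not appear, and resets enter only through a logarithm. At constant precision, keeping $2^{\Omega(N)}$ effective parameters therefore requires exponentially small noise or exponentially many resets. The theorem follows from a compression statement.

**Proposition 1.** *Under the conditions of Theorem 1, every $\Phi\in\mathcal C(N,p,r)$ is within diamond distance $\epsilon/2$ of a uniform mixture of at most $e^{C\Lambda}$ circuits. Each of these circuits consists of at most $e^{C\Lambda}$ channels. Each channel consumes one subset of the $N$ qubits and produces another, and the two subsets have total size at most $C\Lambda$.*

The proof starts from the fact that a noisy gate produces entropy in proportion to the information it touches. The total entropy is bounded. Hence a random set of wire segments can be erased at little cost, provided that each segment is chosen with small probability. This remains true when exponentially many segments are erased. A multiscale choice of segments then cuts the circuit into few blocks with small boundaries.

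**Remark.** Unital single-qubit noise on a waiting qubit can be absorbed into an adjacent gate, so Theorem 1 also applies in its presence. The lower bounds below require idle qubits to be noiseless.

*Expressivity of noisy quantum neural networks.*—Take $O$ to be the Pauli $Z$ operator on one qubit. We say that an ansatz $\Phi_{\boldsymbol\theta}$ *shatters $2^w$ inputs* if there are computational basis states $\rho_x$, $x\in\{0,1\}^w$, with the following property. For every $f:\{0,1\}^w\to\{0,1\}$, some $\boldsymbol\theta$ satisfies

$$
(-1)^{f(x)}\,\mathrm{Tr}\big(O\,\Phi_{\boldsymbol\theta}(\rho_x)\big)\ge\tfrac12\quad\text{for all }x.\tag{5}
$$

This implies $\ln\mathcal N(\widetilde{\mathcal H},1/4,\|\cdot\|_\infty)\ge2^w\ln2$.

**Theorem 2.** *Let $N\ge N_0$ and $2^{-N}\le p\le p_0$, and let idle qubits be noiseless. There is an $N$-qubit ansatz with a fixed layout of noisy unitary gates that shatters $2^w$ inputs, where:*

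*(a) if $p\le N^{-3}$, then $w\ge c\sqrt{N\ln(1/p)}$, using nearest-neighbor gates on a chain;*

*(b) in general, using gates on arbitrary pairs,*

$$
w\ge c\min\Big\{\sqrt{\frac N{\ln N}},\ \frac{\ln N}{p\,\ln^C(1/p)}\Big\}.
$$

The proofs are in Appendices B and C. Write $E=\ln\mathcal N(\widetilde{\mathcal H},1/4,\|\cdot\|_\infty)$ with $r=0$. Theorems 1 and 2 together give the following estimates.

| Noise rate | Expressivity |
|---|---|
| $2^{-N}\le p\le N^{-3}$ | $\ln E=\Theta\big(\sqrt{N\ln(1/p)}\big)$ |
| $N^{-3}\le p\le p_0$ | $\ln E=\min\{\sqrt N,1/p\}$, up to factors polylogarithmic in $N$ |
| fixed $p\le p_0$, large $N$ | $N^{c/(p\ln^C(1/p))}\le E\le N^{C/p}$ |

Both constructions traverse a decision tree and reuse one register for all nodes of a level. The input moves into a subtree only if its address points there. Each input thus meets few gates, although all parts of the circuit are needed for some input.

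The consequence for generalization is proved in Appendix D.

**Corollary 1.** *Let the loss take values in $[0,1]$ and be $1$-Lipschitz in the prediction. Under the conditions of Theorem 1, with probability at least $1-\delta$ over an i.i.d. training set $S$, the expected and empirical risks of every $h\in\widetilde{\mathcal H}$ obey*

$$
|\mathcal R(h)-\hat{\mathcal R}_S(h)|\le2\epsilon+\sqrt{\frac{e^{C\Lambda}+\ln(2/\delta)}{2|S|}} .\tag{6}
$$

*Conversely, for the ansätze of Theorem 2, every learner with $|S|\le2^{w-1}$ has expected classification error at least $1/4$ on some task that the ansatz realizes with margin $1/2$.*

*Expressivity of noisy variational quantum eigen-solvers.*—A VQE starts from $|0^N\rangle$, and its accuracy depends on which states it can reach. Let $n^*(N,p)$ be the largest $n$ such that circuits in $\mathcal C(N,p,0)$ can prepare every pure state of the first $n$ qubits to trace distance $1/10$. Trace distance means half the trace norm.

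**Theorem 3.** *Let $N\ge N_0$ and $2^{-N}\le p\le N^{-3}$, and let idle qubits be noiseless. Then*

$$
c\sqrt{N\ln(1/p)}\le n^*(N,p)\le C\sqrt{N\ln(1/p)} .\tag{7}
$$

*One fixed nearest-neighbor ansatz attains the lower bound. The upper bound remains valid if up to $1/p$ resets are allowed.*

The proof is in Appendix B. The ansatz can express a state within $\|H\|/5$ of the ground energy of every Hamiltonian $H$ on $c\sqrt{N\ln(1/p)}$ qubits. At $p=N^{-3}$, preparing all $n$-qubit states takes $N=\Theta(n^2/\ln n)$ qubits. A generic $n$-qubit state needs exponentially many gates, so such a circuit suffers exponentially many faults in a typical run.

*Discussion and conclusions.*—We have determined the maximal expressivity that depolarizing gate noise permits, up to the stated factors in the exponent. The decay with gate count found in Ref. [1] is specific to noise on the whole register. Local gate noise instead imposes a ceiling that does not depend on the gate count.

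The constructions are not practical proposals, since they need perfect memory during very long runs. The upper bound does not cover unlimited resets, an external classical memory, or non-unital noise on every gate, which can be used for cooling [13]. It remains open to remove the logarithmic gaps for $p>N^{-3}$ and to extend Theorem 3 to stronger noise.

## Appendix A: Proof of Theorem 1 and Proposition 1

Entropies $S(\cdot)$ and relative entropies $D(\cdot\|\cdot)$ are in bits. Pinsker's inequality gives $\|\rho-\sigma\|_1\le\sqrt{2D(\rho\|\sigma)}$.

Let $\Phi=\mathcal G_T\circ\dots\circ\mathcal G_1$, where gate $t$ acts on the pair $P_t$. Fix an input $\rho_0$, possibly entangled with a reference system, and let $\rho_t$ be the joint state after gate $t$. Define

$$
\Delta_t=S(\rho_t)-S(\mathcal U_t\rho_{t-1})\ge0,\qquad B=2N+4r .
$$

The proof uses three lemmas. The first is a local form of the entropy argument of Ref. [4].

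**Lemma 1.** *We have $\sum_t\Delta_t\le B$. If $\Phi'$ is obtained by inserting $\mathcal E_{A_t}$ after gate $t$, with $A_t\subseteq P_t$, then*

$$
D(\Phi\rho_0\|\Phi'\rho_0)\le\frac1p\sum_{t:\,A_t\ne\emptyset}\Delta_t .\tag{A1}
$$

**Lemma 2.** *For every integer $d\ge1$, some circuit in $\mathcal C(N,p,r)$ with at most $(N+r)2^d$ gates is within diamond distance $\sqrt{2B/p}\,(1+p)^{(1-d)/2}$ of $\Phi$.*

A *link* is the segment of a qubit's wire between two consecutive gates on that qubit. The segments before its first gate and after its last gate are *terminals*. A *block* is a set of gates that are consecutive in the circuit order. Given a set $X$ of erased links, the *legs* of a block are its terminals and the links outside $X$ with exactly one end in the block.

**Lemma 3.** *Let $1\le u\le N$ and $M\ge20N$ be integers. For every circuit with $T\ge1$ gates there is a random set $X$ of links with two properties. Each link belongs to $X$ with probability at most $(\log_2T+3)/M$. Almost surely, the gates split into at most $M^{2u}$ blocks with at most $16N/u$ legs each.*

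*Proof of Proposition 1.* Apply Lemma 2 with $d=O(L/p)$ large enough that the error is at most $\epsilon/4$. The new circuit has $T\le e^{CL/p}$ gates. This proves the claim if $\Lambda=L/p$.

Suppose now that $\Lambda=\sqrt{NL}$. If $L>N$, regard the whole circuit as one channel with $2N\le2\Lambda$ inputs and outputs. Otherwise apply Lemma 3 to the new circuit, with

$$
\eta=\frac{p\epsilon^2}{128B},\qquad u=\big\lceil\sqrt{N/L}\big\rceil,\qquad M=\Big\lceil\max\Big\{20N,\frac{\log_2T+3}\eta\Big\}\Big\rceil .
$$

Since $\ln M=O(L)$, both $\ln(M^{2u})$ and $16N/u$ are $O(\Lambda)$.

Draw $m=\lceil3\ln(4T)/\eta\rceil\le e^{CL}$ independent copies of $X$. Apply the Chernoff bound and a union bound over the at most $2T$ links. For some outcome $X_1,\dots,X_m$, every link then lies in at most $2\eta m$ of the sets.

Let $\Phi_i$ be the circuit in which the qubit on each link of $X_i$ is replaced by the maximally mixed state. Each gate has an erased output in at most $4\eta m$ of these circuits. For every input, the average over $i$ of the right side of Eq. (A1) is therefore at most $4\eta B/p$. By Pinsker's inequality and convexity, the mixture $\frac1m\sum_i\Phi_i$ is within diamond distance $\sqrt{8\eta B/p}=\epsilon/4$ of the new circuit.

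An erased link amounts to discarding a qubit at its start and preparing a maximally mixed qubit at its end. Each block of $\Phi_i$ is thus a channel from its incoming legs to its outgoing legs. ∎

*Proof of Theorem 1.* The first inequality follows from $\|O\|\le1$.

Channels with $s$ input and output qubits in total lie in the unit ball of a real normed space of dimension $4^s$. For $\xi\le1$ they therefore have a $\xi$-net of channels of size at most $(3/\xi)^{4^s}$. There are at most $4^N$ choices of input and output qubits.

Let $m,K\le e^{C\Lambda}$ and $s\le C\Lambda$ bound the numbers of circuits, channels and legs in Proposition 1. Take $\xi=\epsilon/(2K)$. Diamond-norm errors add under composition and do not grow under mixing. The logarithm of the covering number is thus

$$
O\big(mK\,[N+4^s\ln(6K/\epsilon)]\big).
$$

This is at most $e^{C\Lambda}$, because $\Lambda\ge1$, $\ln N\le\Lambda$ and $\ln(1/\epsilon)\le\Lambda^2$. ∎

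### 1. Proof of Lemma 1

Put $\delta_A(\rho)=S(\mathcal E_A\rho)-S(\rho)$. The operator $\log\mathcal E_A\sigma$ acts trivially on $A$, so

$$
D(\rho\|\mathcal E_A\sigma)=\delta_A(\rho)+D(\mathcal E_A\rho\|\mathcal E_A\sigma).\tag{A2}
$$

In particular, $\delta_A(\rho)=D(\rho\|\mathcal E_A\rho)$. We use three properties of this quantity.

1. It is nondecreasing in $A$, because unital channels do not decrease entropy.
2. It does not increase under a channel acting outside $A$, by data processing.
3. For disjoint $A,A'$, we have $\delta_{A\cup A'}(\rho)=\delta_A(\rho)+\delta_{A'}(\mathcal E_A\rho)\le\delta_A(\rho)+\delta_{A'}(\rho)$.

The conditional entropy of $j$ qubits lies in $[-j,j]$. Hence $S(\rho_T)-S(\rho_0)\le2N$, and a non-unital $\mathcal U_t$ lowers the entropy by at most $4$. This gives $\sum_t\Delta_t\le B$.

Concavity of entropy, applied to Eq. (1), gives

$$
\Delta_t\ge p\,\delta_{P_t}(\mathcal U_t\rho_{t-1})\ge p\,\delta_{P_t}(\rho_t).\tag{A3}
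$$

Let $\sigma_0=\rho_0$ and $\sigma_t=\mathcal E_{A_t}\mathcal G_t\sigma_{t-1}$. Equation (A2) and data processing yield

$$
D(\rho_t\|\sigma_t)\le\delta_{A_t}(\rho_t)+D(\rho_{t-1}\|\sigma_{t-1}).
$$

Sum over $t$, and use property 1 and Eq. (A3). ∎

### 2. Proof of Lemma 2

Give a gate *distance* $1$ if it is non-unital or is the first gate on one of its qubits. Otherwise, its distance is one more than the smaller of the distances of its two predecessors. At most $(N+r)2^{j-1}$ gates have distance $j$.

Let $R_j$ be the sum of $\Delta_t$ over gates of distance at least $j$. Fix $j$, and let $I_t$ be the set of qubits whose most recent gate, at time $t$, has distance at least $j$. Put $F_t=\delta_{I_t}(\rho_t)$, so that $F_0=0$. There are three cases.

- If gate $t$ has distance greater than $j$, it is unital and acts inside $I_{t-1}=I_t$. Then $\mathcal E_{I_t}\rho_t=\mathcal E_{I_t}\rho_{t-1}$, so $F_t\le F_{t-1}-\Delta_t$.
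- If its distance is less than $j$, first remove its qubits from the set and then apply the gate. Properties 1 and 2 give $F_t\le F_{t-1}$.
- If its distance equals $j$, do the same and then add $P_t$ to the set. Property 3 and Eq. (A3) give $F_t\le F_{t-1}+\Delta_t/p$.

Since $F_T\ge0$, we obtain $R_{j+1}\le(R_j-R_{j+1})/p$. Thus $R_d\le B(1+p)^{1-d}$.

Now erase both outputs of every gate of distance $d$. Lemma 1 and Pinsker's inequality give the stated error for every input. Each modified gate equals $\mathcal E_{P_t}$, which has the form (1) with unital $\mathcal U$. By induction on time, every gate of larger distance receives maximally mixed qubits that are uncorrelated with everything else. It leaves them unchanged and can be deleted. ∎

### 3. Proof of Lemma 3

We classify links by length, as in depth reduction [14], and cut the circuit at a randomly shifted grid [15].

Put $s=16N/u$. Start with no erased links and with one block per gate, so that every block has $4\le s$ legs. While the number $K$ of blocks exceeds $M^{2u}$, perform the following round.

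*Choosing a scale.* The *length* of an unerased link between different blocks is the number of gaps between consecutive blocks that it spans. Each gap is spanned by at most $N$ links, so the lengths sum to at most $NK$. For some $i\in\{0,\dots,u-1\}$, the links with length in $[M^{2i},M^{2i+2})$ therefore have total length at most $NK/u$. Call these links *medium*. Call the others *short* or *long* accordingly.

*Cutting.* Let $\lambda=M^{2i+1}$, so that $M\le\lambda\le K/M$. Mark every $\lambda$-th gap, with a uniformly random offset. Erase each short link that spans a marked gap. A given link is erased with probability at most $1/M$.

*Merging.* A *period* consists of the $\lambda$ blocks between two consecutive marked gaps. Call it *bad* if it contains a terminal or an end of a long link, or if it has more than $s$ medium legs. Merge each of the other periods into one block. Its short legs have been erased, so it has at most $s$ legs. No other block gains legs.

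There are at most $2N$ terminals and at most $NK/(M\lambda)$ long links. A medium link is a leg of at most two periods, and only if it spans a marked gap. The expected total number of medium legs is thus at most $2NK/(u\lambda)$. Hence the expected number of bad periods is at most

$$
2N+\frac{2NK}{M\lambda}+\frac K{8\lambda}.
$$

There are at most $K/\lambda$ periods, and at most $2\lambda$ blocks lie outside them. The new number $K'$ of blocks therefore satisfies

$$
\mathbb E K'\le\frac K\lambda+(2N+2)\lambda+\frac{2NK}M+\frac K8\le\Big(\frac{4N+3}M+\frac18\Big)K\le\frac K2 .
$$

It follows that more than $j$ rounds occur with probability at most $T2^{-j}$. The process stops almost surely, and the expected number of rounds is at most $\log_2T+3$. Each round erases a given link with conditional probability at most $1/M$. ∎

## Appendix B: Proof of Theorem 2(a) and Theorem 3

We use three facts from Ref. [16]. A Toffoli gate is a product of five two-qubit gates. A NOT with $j$ controls takes $O(j)$ gates, given one further qubit whose arbitrary state is restored. An $SU(2)$ gate with $j$ controls takes two such NOTs and three single-qubit gates.

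Let $a,H\ge1$ be integers and $w=aH$. A *register* has $w$ address qubits, one target qubit and $5w$ marker qubits. On a chain, place registers $Q_0,\dots,Q_H$, with one extra qubit $z_j$ between $Q_j$ and $Q_{j+1}$. We call all these qubits outside $Q_0$ the *workspace*.

**Lemma 4.** *There is a fixed nearest-neighbor ansatz that approximately implements every gate $V=\sum_x|x\rangle\langle x|\otimes V_x$, with $V_x\in SU(2)$, on the address and target of $Q_0$. Precisely, suppose that the marker of $Q_0$ is zero and that the workspace is maximally mixed and uncorrelated. Then the noisy output is within trace distance*

$$
C\sqrt{H2^aw^2p}+15\cdot2^{-w}\tag{B1}
$$

*of the ideal output, in which the marker and the workspace are unchanged.*

*Proof.* **The circuit.** Read an address as $H$ digits of $a$ bits. It labels a leaf of a tree of depth $H$ in which each internal node has $2^a$ children.

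For a level $j$ and a digit $b$, call a basis state of a register *active* if its marker is zero and its $(j+1)$-th digit is $b$. The *switch* $\mathsf S_{j,b}$ exchanges $Q_j$ and $Q_{j+1}$ if exactly one of them is active. Otherwise it does nothing.

The bit $\chi$ that records this condition is invariant under the exchange. To implement the switch, exchange the registers controlled on $z_j$, add $\chi$ to $z_j$, and repeat these two steps. This restores $z_j$, whatever its state. It takes $O(w^2)$ nearest-neighbor gates within $Q_jz_jQ_{j+1}$.

The routine of a node at level $j<H$ runs through its children $b$. For each child it applies $\mathsf S_{j,b}$, then the routine of that child, then $\mathsf S_{j,b}$ again. The routine of a leaf $x$ applies $V_x$ to the target of $Q_H$, controlled on its marker being zero. This takes $O(w^2)$ gates within $Q_H$.

The ansatz is the routine of the root. Call the switches and leaf gates *steps*. There are at most $5\cdot2^w$ steps, and each is owned by the node whose routine applies it directly.

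**Clean addresses.** Depolarization is a mixture of Pauli operations. Condition on the Pauli pattern $\omega$, so that every step is a unitary on its own qubits. A step is *faulty* if a nontrivial Pauli occurs in it. An address is *clean* if no node on its root-to-leaf path owns a faulty step. Each fixed address fails to be clean with probability at most

$$
\beta=CH2^aw^2p .
$$

Purify the workspace by a maximally entangled state $|\Omega\rangle$, and label the contents of $Q_1,\dots,Q_H$ as systems $J_1,\dots,J_H$. For a clean address $x$, define a comparison run as follows.

- A switch owned by a node on the path exchanges its registers if its digit agrees with $x$. Otherwise it does nothing.
- The leaf $x$ applies $V_x$.
- Every fault-free step off the path does nothing.
- Every faulty step acts as in the real circuit.

When the input occupies $Q_j$ in this run, every deeper register $Q_i$ holds $J_i$. A step off the path at level $i$ runs while the input is at a level $j<i$. It therefore acts only on $J_i,z_i,J_{i+1}$, or only on $J_H$ at a leaf.

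All faulty steps are off the path. So the comparison run applies $V_x$, returns the input to $Q_0$, and applies to the workspace the ordered product $W_\omega$ of all faulty steps. The essential point is that $W_\omega$ is the same for every clean $x$.

**Comparing the runs.** Throughout the comparison run, the workspace systems evolve by unitaries and remain maximally mixed. A real step agrees with its comparison step on the subspace where the workspace registers involved have nonzero markers. The component outside this subspace has squared norm at most $2\cdot2^{-5w}$.

Each step thus contributes a vector error of at most $3\cdot2^{-5w/2}$. The total error for one clean address is at most $15\cdot2^{-3w/2}$. By Cauchy–Schwarz, it is at most $15\cdot2^{-w}$ for any superposition of clean addresses.

Let $|\psi\rangle$ purify the input in $Q_0$, and let $\Pi_\omega$ project onto the addresses that are not clean. If no address is clean, put $W_\omega=\mathbb I$. The real output vector is within

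$$
2\|\Pi_\omega\psi\|+15\cdot2^{-w}
$$

of $V|\psi\rangle\otimes W_\omega|\Omega\rangle$. Moreover, $\mathbb E_\omega\|\Pi_\omega\psi\|^2\le\beta$. After the purifying systems are traced out, the comparison state does not depend on $\omega$. Averaging proves Eq. (B1). ∎

*Proof of Theorem 2(a) and Theorem 3.* Choose

$$
a=\Big\lfloor\frac{\log_2(1/p)}{16}\Big\rfloor,\qquad H=\Big\lfloor\frac14\sqrt{\frac Na}\Big\rfloor .
$$

For large $N$ and $2^{-N}\le p\le N^{-3}$, both numbers are at least one. Also $w=aH\ge\sqrt{Na}/8$. The number of qubits used is at most $(H+1)(6w+2)\le16H^2a\le N$.

We have $Hw^4\le N^{5/2}a^2\le p^{-5/6}a^2$ and $2^a\le p^{-1/16}$. Hence

$$
w^2\cdot H2^aw^2p\le a^2p^{1/6-1/16}.
$$

So $w+1$ times the error (B1) is below $1/20$ for $N\ge N_0$, uniformly in $p$.

Begin by applying noisy identity gates to neighboring workspace qubits. After sufficiently many of them, the workspace is within trace distance $1/20$ of maximally mixed.

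For Theorem 2(a), put $x$ in the address of $Q_0$ and zeros elsewhere. Apply Lemma 4 with $V_x=R_X(\pi f(x))$ and measure the target. The total error is at most $1/10$, which gives Eq. (5).

For the lower bound in Theorem 3, let $n=w+1$, and place the address and target of $Q_0$ on the first $n$ qubits. Every $n$-qubit state is obtained from $|0^n\rangle$ by $n$ gates of the kind in Lemma 4, the $j$-th having qubit $j$ as its target [17]. Indeed, every vector in $\mathbb C^2$ is a nonnegative multiple of $V|0\rangle$ for some $V\in SU(2)$, so the qubits can be disentangled one at a time. The ideal output of each application meets the hypothesis of the next. The errors therefore add to at most $1/10$.

For the upper bound, a ball of trace-distance radius $1/2$ contains a fraction $4^{-(2^n-1)}$ of the pure states. So there are at least $4^{2^n-1}$ pure states at mutual distance at least $1/2$. Circuits that prepare two of them to error $1/10$ cannot lie in one diamond ball of radius $1/10$. Theorem 1 now gives $2^n-1\le e^{C\Lambda}$. For $r\le1/p$ we have $L=O(\ln(1/p))$, and hence $n=O(\sqrt{N\ln(1/p)})$. ∎

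## Appendix C: Proof of Theorem 2(b)

At stronger noise, faults also occur along the path of the input. We store the address redundantly and restore it by majority votes, following Refs. [18,4]. To move bits without clean ancillas, we use the following result.

**Lemma 5** (Ben-Or and Cleve [19]). *Let $F$ be computed by a fan-in-two arithmetic formula of depth $d$ over $\mathbb F_2$. On three bits $y_1,y_2,y_3$, the map $y_1\mapsto y_1+Fy_2$ that fixes $y_2$ and $y_3$ is a product of at most $4^d$ instructions $y_i\mapsto y_i+vy_j$. Here $i\ne j$, and $v$ is a constant or one variable of $F$.*

Majority has formulas of logarithmic depth [20]. Three uses of Lemma 5 thus give a *majority switch*, which exchanges two target bits exactly when the majority of $k$ control bits has a prescribed value. It consists of at most $g=k^{O(1)}$ CNOT and Toffoli operations. Each operation touches only the targets, one shared scratch bit $z$, and at most one control, which it does not alter. The switch works for either value of $z$.

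*Proof of Theorem 2(b).* **Faults.** Besides CNOT and Toffoli operations, we use trainable rotations $R_X(\theta)$ at $\theta\in\{0,\pi\}$, each paired with $z$ to form a two-qubit gate. Every operation is faulty with probability at most $5p$, independently of the others.

Condition on the set of faulty operations. The state is then supported on those basis strings that the classical circuit can produce when an adversary overwrites the bits of each faulty operation. All events below depend only on the set of faults, and they guarantee correctness against every such adversary.

Choose $h\ge1$, let $k$ be the least odd integer with $k\ge\log_2(100h)$, and put $\nu=hk+1$. We require

$$
30\,hkg\,p\le1/100 .\tag{C1}
$$

For $p\le p_0$, this holds for all $h\le h_*$, where $h_*\ge\max\{1,\,c/(p\ln^C(1/p))\}$.

**Packets.** Use a binary tree of depth $w=hJ$, with one register per level. As in Appendix B, we traverse it depth first. A node's own operations touch only its register, the next register and $z$. *Epoch* $j$ runs from level $(j-1)h$ to level $jh$.

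A *packet* of an epoch has one payload bit and $h$ groups of $k$ controls. Group $i$ is meant to hold copies of the $i$-th address bit of that epoch. Each of these $\nu$ bits has a slot on each of the $h+1$ levels. A packet is either *outbound* or *returning*.

A node that branches on the $i$-th bit of the epoch does the following for $b=0,1$. In each packet, the switches test whether the majority of group $i$ equals $b$.

1. Switch all later control groups, and all outbound payloads, with their slots on the next level.
2. Run child $b$.
3. Switch all returning payloads with their slots on the next level.

**Connecting the packets.** We define *copies* and *replies* recursively. Each occurrence in the recursion uses separate constituents.

- A stage-$0$ copy of a bit $y$ is an input qubit set to $y$.
- A stage-$j$ copy of $y$ is the majority of the arriving payloads of three outbound packets of epoch $j$. The top slots of these packets are stage-$(j-1)$ copies of $y$ and of the required address bits.
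- A stage-$J$ reply is a stage-$J$ copy of $0$, to which leaf $x'$ applies $R_X(\pi f(x'))$.
- A stage-$(j-1)$ reply is the majority of the returned payloads of three returning packets of epoch $j$. Their top control slots are stage-$(j-1)$ copies. Their bottom payload slots are stage-$j$ replies.

Each majority is computed in place by two CNOTs and one Toffoli. This happens at the start of a node's routine for a copy, and at the end for a reply. The output is one stage-$0$ reply. The input $\rho_x$ sets the stage-$0$ copies to their intended values and all other qubits to zero.

**Error bound.** Fix $x$. Operations owned by nodes off its path are harmless. While they run, everything still needed is stored on shallower levels. We therefore count only operations owned by nodes on the path.

We show, by induction along the recursion, that every copy and reply fails with probability at most $0.05$. Stage-$0$ copies never fail. Objects with separate constituents depend on disjoint sets of operations, so they fail independently.

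Call a bit of a packet *damaged* if one of the following happens: its source fails, a switch targeting it contains a fault, or an operation reading it as a control is faulty. At most $2hg+2\nu g\le6hkg$ operations are involved. By Eq. (C1), the probability of damage is at most $0.06$.

Within one group these events are independent. The sources are separate, the switches that move the bits are distinct, and each operation reads at most one control. A majority of the group is therefore damaged with probability at most $2^k(0.06)^{k/2}\le2^{-k}$. This happens in some group of the packet with probability at most $h2^{-k}\le0.01$.

If it happens in no group, induction on the level shows that every fault-free switch of the packet acts as intended. An undamaged payload then arrives correctly. So a packet fails with probability at most $0.07$.

The majority of three packets, together with a possible leaf rotation, fails with probability at most $3(0.07)^2+20p\le0.05$. This completes the induction. The output equals $f(x)$ with probability at least $0.95$, which gives Eq. (5).

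**Width.** A stage-$j$ copy uses at most $(6\nu)^j$ packets. There are $3^j$ returning packets in epoch $j$, and there are $3^J$ stage-$J$ replies. In total there are at most $2(18\nu)^J$ packets, each with at most $\nu^2$ slots. By Eq. (C1), the number of qubits is at most

$$
(18\nu)^{J+2}\le p^{-(J+2)} .
$$

If $N\ge p^{-4}$, take $h=h_*$ and $J=\lfloor\ln N/\ln(1/p)\rfloor-2$. Then $w\ge h_*\ln N/(4\ln(1/p))$, as required.

If $N<p^{-4}$, use a single epoch with one outbound packet carrying $0$ and one returning packet, and omit the three-way votes. Each packet adds at most $0.02$ to the error, so the same analysis applies. The number of qubits is $O(h^2k)$. We may therefore take

$$
w=h=\min\big\{h_*,\ \lfloor c\sqrt{N/\ln N}\rfloor\big\}.
$$

Since $\ln N<4\ln(1/p)$ in this case, the stated bound follows. ∎

## Appendix D: Proof of Corollary 1

Take the cover from Theorem 1. Apply Hoeffding's inequality to each center and take a union bound. Replacing a hypothesis by its center changes each of the two risks by at most $\epsilon$. This proves Eq. (6).

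For the converse, draw inputs uniformly from the $2^w$ shattered states and choose the labeling $f$ uniformly at random. With probability at least $1/2$, the test input is absent from $S$. Its label is then independent of the learner's prediction. The average error is at least $1/4$, so some $f$ has expected error at least $1/4$. ∎

## References

[1] Y. Du, Z. Tu, X. Yuan, and D. Tao. Efficient measure for the expressivity of variational quantum algorithms. *Phys. Rev. Lett.* 128, 080506, 2022.

[2] M. C. Caro et al. Generalization in quantum machine learning from few training data. *Nat. Commun.* 13, 4919, 2022.

[3] H. Zhao et al. Learning quantum states and unitaries of bounded gate complexity. arXiv:2310.19882, 2023.

[4] D. Aharonov, M. Ben-Or, R. Impagliazzo, and N. Nisan. Limitations of noisy reversible computation. arXiv:quant-ph/9611028, 1996.

[5] A. Müller-Hermes, D. Stilck França, and M. M. Wolf. Relative entropy convergence for depolarizing channels. *J. Math. Phys.* 57, 022202, 2016.

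[6] D. Stilck França and R. García-Patrón. Limitations of optimization algorithms on noisy quantum devices. *Nat. Phys.* 17, 1221, 2021.

[7] D. García-Martín, M. Larocca, and M. Cerezo. Effects of noise on the overparametrization of quantum neural networks. arXiv:2302.05059, 2023.

[8] A. A. Mele et al. Noise-induced shallow circuits and absence of barren plateaus. arXiv:2403.13927, 2024.

[9] K. Bu, D. E. Koh, L. Li, Q. Luo, and Y. Zhang. Rademacher complexity of noisy quantum circuits. arXiv:2103.03139, 2021.

[10] P. Rodriguez-Grasa et al. A PAC-Bayesian approach to generalization for quantum models. arXiv:2603.22964, 2026.

[11] V. Giovannetti, S. Lloyd, and L. Maccone. Quantum random access memory. *Phys. Rev. Lett.* 100, 160501, 2008.

[12] C. T. Hann, G. Lee, S. M. Girvin, and L. Jiang. Resilience of quantum random access memory to generic noise. *PRX Quantum* 2, 020311, 2021.

[13] M. Ben-Or, D. Gottesman, and A. Hassidim. Quantum refrigerator. arXiv:1301.1995, 2013.

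[14] L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

[15] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32, 130, 1985.

[16] A. Barenco et al. Elementary gates for quantum computation. *Phys. Rev. A* 52, 3457, 1995.

[17] M. Möttönen, J. J. Vartiainen, V. Bergholm, and M. M. Salomaa. Transformation of quantum states using uniformly controlled rotations. *Quantum Inf. Comput.* 5, 467, 2005.

[18] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

[19] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 54, 1992.

[20] L. G. Valiant. Short monotone formulae for the majority function. *J. Algorithms* 5, 363, 1984.
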